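# The Price of Correlation in Pufferfish Privacy Is the Average Spread

Claude

*Autonomous unpublished manuscript*

## Abstract

Pufferfish privacy protects secrets in correlated data. Song, Wang and Chaudhuri suggested that its cost should be the "average spread" of one record into the others. Known mechanisms, however, rely on transport distances between whole conditional distributions or on special structure in the prior.

We prove that the spread alone suffices. The spread χ is the largest total change in the marginals of the records that changing one secret can cause, given knowledge of any set of records. In every Pufferfish framework on n records, any (ε,δ)-differentially private algorithm with ε ≤ 1, run on n/(5χ) random records, is (ε,δ)-Pufferfish private. For linear queries on binary records, sampling is unnecessary: it is enough to multiply the usual Laplace or Gaussian noise by χ and a logarithmic factor. Neither result assumes a graphical model, and both mechanisms use only the number χ. The linear dependence on χ is optimal.

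## 1 Introduction

Suppose a health agency publishes flu statistics for a town. Differential privacy hides Alice's record, but her status also affects her family, their colleagues and so on. Group privacy covers these effects by hiding everyone connected to her. That may be the whole town, in which case nothing useful can be published.

The Pufferfish framework [13] states the desired guarantee directly: the output should reveal little about Alice to an adversary who knows how the data are correlated. Song, Wang and Chaudhuri [18] gave the first general mechanism for it, the Wasserstein Mechanism. They also gave the more efficient Markov Quilt Mechanism for Bayesian networks. They motivated both by the idea that noise should scale with the "average spread" of the flu, rather than with the size of a connected component.

Their mechanisms are calibrated to worst-case quantities, however. The first uses the longest distance that any probability mass must be transported. The second uses the size of a region outside which *no joint configuration* says much about Alice. This leaves the basic question open. Is a small total of *pairwise* effects enough for privacy, whatever the joint distribution? And can we then use the algorithms and composition theorems of differential privacy?

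We answer both questions positively, for the spread χ defined in Section 2. Our contributions are the following.

- **A general mechanism.** Any differentially private algorithm becomes Pufferfish private, with the same parameters, when run on n/(5χ) random records (Theorem 3.1). This holds for arbitrary secrets, priors and finite record domains.
- **Composition.** Every composition theorem for differential privacy carries over to this mechanism, including adaptive composition with √k growth (Section 3.3).
- **Noise proportional to the spread.** For binary records, a count on the full database needs noise Õ(χ/ε). A linear query of any dimension with L₂ sensitivity Δ needs Gaussian noise Õ(χΔ/ε) (Theorem 4.1).
- **Lower bounds.** No mechanism for the class of priors of spread χ can improve the linear dependence on χ. Moreover, the first result is false without sampling, even if the privacy parameter may grow by any factor depending on χ (Section 5).

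Thus, up to sampling error or a logarithm, protecting against *all* priors of spread χ costs the same as protecting groups of χ people.

### 1.1 Related Work

The Wasserstein Mechanism has been extended to other transport plans [7], and to general noise and Rényi divergences [16]. These methods need the conditional law of the query under each prior. Bai et al. [2] generalize the quilt argument to all pure differentially private algorithms, through an influence curve, and obtain linear composition. Like quilts, their approach bounds the influence of a secret on a whole set of remaining records. Dependence coefficients between pairs of records were proposed in [14], but, as [18] notes, with no way to derive them from the class of priors.

The closest work is that of Ghosh and Kleinberg [11]. They view a private mechanism as an external field acting on the prior, and we adopt this view. They bound the resulting leakage for positively affiliated priors and under a Dobrushin-type condition. Our results need neither assumption. Adversaries who know some records come from Bayesian differential privacy [19]; see [4] for binary Markov chains.

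Amplification by sampling is a standard tool of differential privacy [12, 3]. Gehrke, Lui and Pass [10] use sampling for zero-knowledge privacy in social networks. Their guarantee is relative to what a random sample of the other records reveals, whereas ours bounds the total inference.

For secrets that are values of records, the spread is the total influence from the theory of spectral independence [1, 6, 9]. Conditioning on one coordinate at a time while tracking variance or entropy is also an established method [17, 5]. What is new here is the recursion in Appendix B, and the selection rule and potential in Appendix C.

## 2 The Setting

### 2.1 The Privacy Framework

The database is $X=(X_1,\dots,X_n)\in\mathcal X^n$, where $\mathcal X$ is finite. A framework $(\mathcal S,\mathcal Q,\Theta)$ consists of a set $\mathcal S$ of events called secrets, a symmetric set $\mathcal Q$ of pairs of secrets, and a class $\Theta$ of priors on $\mathcal X^n$. We speak of *record secrets* when $\mathcal Q$ consists of all pairs $(X_i=a,\ X_i=a')$ with $a\ne a'$.

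**Definition 2.1 (Pufferfish privacy [13]).** A mechanism $M$ is $(\epsilon,\delta)$-Pufferfish private if
$$\Pr(M(X)\in E\mid s,\theta)\le e^\epsilon\Pr(M(X)\in E\mid s',\theta)+\delta$$
for all events $E$, all $\theta\in\Theta$, and all $(s,s')\in\mathcal Q$ with $\theta(s),\theta(s')>0$.

Differential privacy (DP) is the same inequality for two fixed inputs that differ in one entry [8].

A *pinning* $\sigma$ fixes the values of some records, possibly none. It represents side knowledge. We write $P^\sigma$ for $P$ conditioned on $\sigma$, and $P_j$ for the law of $X_j$ under $P$. We only ever condition on events of positive probability.

**Definition 2.2 (Spread).** A *contrast* is a pair of distributions $(P,Q)$ of one of the forms
$$\big(\theta(\cdot\mid s,\sigma),\ \theta(\cdot\mid s',\sigma)\big)\quad\text{or}\quad\big(\theta(\cdot\mid s,\sigma,X_i=a),\ \theta(\cdot\mid s,\sigma,X_i=a')\big),$$
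where $\theta\in\Theta$, $(s,s')\in\mathcal Q$ and $\sigma$ is a pinning. The *spread* of the framework is the supremum over contrasts of
$$\sum_{j=1}^n d_{TV}(P_j,Q_j).$$

For record secrets, the second form adds nothing to the first. In the flu example, the sum measures how much Alice's status changes each person's probability of flu, added over all people. Alice herself contributes 1.

Throughout, $\chi\ge1$ is an upper bound on the spread. We prove our privacy inequalities for all contrasts, so they also hold against adversaries who know any set of records.

### 2.2 Examples

Independent records have spread at most 1. Independent groups of size $g$ have spread at most $g$. The spread can also stay bounded when all records are connected.

**Proposition 2.3.** With record secrets, the following bounds hold.

1. *Time series.* Suppose a Markov chain has a positive $\tau$-step transition matrix $H$ with $H(a,y)\le2H(a',y)$ for all $a,a',y$. Then its spread is at most $8\tau$.
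2. *Social networks.* Consider an Ising model with coupling $\beta$ and arbitrary fields, on a graph of maximum degree $d$. Let $t=\tanh|\beta|$. If $(d-1)t<1$, its spread is at most $1+dt/(1-(d-1)t)$.
3. *Published totals.* Independent bits conditioned on their sum have spread at most 2, as does every strongly Rayleigh distribution.

The condition in part 2 is the tree uniqueness threshold. The proposition follows from known facts, collected in Appendix A.

### 2.3 Additional Notation

Norms are Euclidean and logarithms are natural. $\mathrm{Lap}(b)$ is the Laplace distribution of scale $b$. The *loss* of $M$ on a contrast $(P,Q)$ is
$$\sup_E\ \log\frac{\Pr_{X\sim P}(M(X)\in E)}{\Pr_{X\sim Q}(M(X)\in E)}.$$
We write $\Theta_\chi$ for the class of all priors that have spread at most $\chi$ under record secrets.

## 3 A General Mechanism

The spread constrains only marginals, while a private algorithm may respond to complicated joint patterns. Sampling connects the two. One random record has nearly the same law on both sides of a contrast, since the total variation distance is at most $\chi/n$. Once it is drawn, it is just a pinning, so the same holds for the next record.

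### 3.1 The Sampling Mechanism

> **Algorithm 1. Sampling Mechanism** (database $x$, sample size $m$, algorithm $A$)
>
> 1. Draw $I_1,\dots,I_m$ independently and uniformly from $\{1,\dots,n\}$.
> 2. Set $Z_t=(I_t,x_{I_t})$ for each $t$.
> 3. Return $A(Z_1,\dots,Z_m)$.

The sample is kept secret. The algorithm $A$ is required to be DP with respect to replacing one $Z_t$.

**Example.** Take the Ising model with $d=10$ and $\tanh\beta=0.1$ on a connected network of a million people. Its spread is at most 11. By the next theorem, any DP algorithm with $\epsilon\le1$ can be run on 18,000 sampled records with no change in its parameters. The curator does not need to know the network.

### 3.2 Performance Guarantees

**Theorem 3.1 (Sampling Privacy).** Let the framework have spread at most $\chi$, and let $A$ be $(\epsilon,\delta)$-DP with $\epsilon>0$. Put
$$\rho=\frac{\chi m}{n},\qquad \kappa=(e^\epsilon-1)(e^{2\rho}-1).$$
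If $\kappa<1$, then Algorithm 1 is $(\epsilon',\delta')$-Pufferfish private with
$$\epsilon'=\tfrac12\log\frac1{1-\kappa},\qquad \delta'=\delta\,\frac{e^{\epsilon'}-1}{e^\epsilon-1}.$$
In particular, if $\epsilon\le1$ and $m\le n/(5\chi)$, it is $(\epsilon,\delta)$-Pufferfish private.

The proof is in Appendix B. As $\rho\to0$, we get $\epsilon'\sim\rho(e^\epsilon-1)$ and $\delta'\sim\rho\delta$. This is the familiar amplification bound, with the sampling rate multiplied by $\chi$.

**Utility.** Let $\Psi$ be any statistic, that is, a map from distributions on $\mathcal X$ to a metric space. Let $\pi_x$ be the empirical distribution of $x$. The error of a mechanism $M$ is $\max_x\mathbb E\,\mathrm{dist}(M(x),\Psi(\pi_x))$. Fix $\epsilon\in(0,1]$ and $\delta\ge0$, and define:

- $\mathrm{DP}(m)$, the optimal error of an $(\epsilon,\delta)$-DP algorithm on $m$ records;
- $\mathrm{PF}(n,\chi)$, the optimal error of an $(\epsilon,\delta)$-Pufferfish mechanism for $\Theta_\chi$ on $n$ records;
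- $\mathrm{Samp}(m)=\sup_\pi\mathbb E_{y\sim\pi^m}\mathrm{dist}(\Psi(\pi_y),\Psi(\pi))$, the sampling error without privacy.

**Theorem 3.2 (Sampling Utility).** If $\chi$ is an integer and $5\chi$ divides $n$, then for every statistic
$$\mathrm{DP}\Big(\frac n\chi\Big)\ \le\ \mathrm{PF}(n,\chi)\ \le\ \mathrm{DP}\Big(\frac n{5\chi}\Big)+\mathrm{Samp}\Big(\frac n{5\chi}\Big).$$

So whenever the error due to privacy dominates the sampling error, $n$ correlated records are worth $\Theta(n/\chi)$ records under DP.

### 3.3 Composition

Pufferfish mechanisms need not compose, and two releases can reveal the entire database [2]. With Algorithm 1, the curator draws the sample once and runs all analyses on it. The whole interaction is then a single DP algorithm $A$, whose parameters can be computed by any DP accounting method. Theorem 3.1 is applied once, at the end. This covers advanced composition [8], the sparse vector technique and private gradient descent.

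## 4 A Mechanism for Linear Queries

Sampling adds an error of order $\sqrt{\chi n}$ to a count. We now remove this error for linear queries.

### 4.1 Adding Noise to the Full Database

**Theorem 4.1 (Noise Calibrated to the Spread).** There is an absolute constant $C$ with the following property. Let $\mathcal X=\{0,1\}$, and let the framework have spread at most $\chi$. Let $0<\epsilon\le1$ and $0<\delta\le\frac12$, and put $\Gamma=\log\frac{2+\log(1/\delta)}{\epsilon}$.

1. *Laplace noise.* Answer $k$ adaptively chosen queries $F_t(x)=\sum_jc_{tj}x_j$, where $|c_{tj}|\le1$, with independent $\mathrm{Lap}(b)$ noise. This is $(\epsilon,0)$-Pufferfish private if
$$b\ge C\,\frac{\chi k}{\epsilon}\log\frac{2n}\epsilon .$$
2. *Gaussian noise.* Let $F(x)=\sum_jx_jc_j\in\mathbb R^k$ with $\|c_j\|\le\Delta$. Then $F(x)+\mathcal N(0,b^2I_k)$ is $(\epsilon,\delta)$-Pufferfish private if
$$b\ge C\,\frac{\chi\Delta\sqrt{\log(1/\delta)}}{\epsilon}\,\Gamma .$$
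3. *Arbitrary algorithms.* Every $(\epsilon_0,\delta_0)$-DP algorithm on the full database is $(\epsilon,\delta)$-Pufferfish private if
$$\epsilon_0\le\frac{\epsilon^2}{C\chi^2\,\Gamma^2\log(1/\delta)}\qquad\text{and}\qquad\delta_0\le\epsilon_0\delta .$$

Part 1 with $k=1$ is the guarantee for flu counts that [18] envisaged, up to a logarithm. Part 2 depends on neither $n$ nor $k$. Part 3 has a worse rate, but it shows that bounded spread alone lets DP limit inference, uniformly in $n$.

### 4.2 An Adaptive Quilt

All three parts follow from one lemma, proved in Appendix C.

**Lemma 4.2 (Tilting).** There is an absolute constant $c>0$ with the following property. Let $\mathcal X=\{0,1\}$, and let $S(x)=\sum_jx_jc_j\in\mathbb R^k$ with $\|c_j\|\le\lambda$. Suppose that $f:\{0,1\}^n\to\mathbb R$ satisfies
$$|f(x)-f(x')|\le\min\{B,\ \|S(x)-S(x')\|\}\quad\text{for all }x,x'.$$
If $0<\epsilon\le1$ and $\chi\lambda\le c\epsilon/\log\frac{B+2}{\epsilon}$, then every contrast satisfies
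$$\mathbb E_Pe^f\le e^{\epsilon/4}\,\mathbb E_Qe^f.$$

The quilt argument of [18] hands the adversary a fixed set of remote records and hides the rest with noise. Our proof also hands over records, but one at a time, and each choice depends on the values seen so far.

The total influence of the secret is at most $\chi$. So, while $S$ is still uncertain, some record must say much more about $S$ than about the secret. We reveal that record and repeat until $f$ is nearly determined. This process appears only in the analysis.

**Larger domains.** Define $\chi^+$ like the spread, but allow side knowledge of the form "$X_j\in A_j$ for all $j$". Encode the records by the bits $\mathbf 1\{X_j=a\}$. Pinning these bits gives side knowledge of that form, and conditioning on $X_j\ne a$ is a mixture of conditionings on values of $X_j$. Hence the encoded framework has spread at most $2\chi^+$. Theorem 4.1 therefore covers histograms and all other sums $\sum_jc_j(x_j)$, with $2\chi^+$ in place of $\chi$ and $n|\mathcal X|$ in place of $n$.

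## 5 Lower Bounds

The proofs for this section are in Appendix D. The first bound is elementary and applies to every mechanism.

**Lemma 5.1.** An $(\epsilon,\delta)$-Pufferfish mechanism for $\Theta_\chi$ satisfies the $(\epsilon,\delta)$-DP inequality for all pairs of databases that differ in at most $\chi$ records.

In particular, the standard lower bound for pure DP shows that a count needs error $\Omega(\chi/\epsilon)$ when $n\ge\chi/\epsilon$. For one query, Theorem 4.1(1) is thus optimal up to its logarithm.

The spread is also the right parameter for our mechanisms in each individual framework.

**Proposition 5.2.** Let $(P,Q)$ be a contrast, and put $\chi'=\sum_jd_{TV}(P_j,Q_j)$. There is a counting query $\sum_j\mathbf 1\{x_j\in A_j\}$ for which, as $\epsilon\to0$, adding $\mathrm{Lap}(1/\epsilon)$ noise has loss at least $(\chi'-o(1))\epsilon$. If the count is taken over the sample of Algorithm 1, the loss is at least $(\chi'm/n-o(1))\epsilon$.

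In the same limit, Theorem 3.1 gives $\epsilon'/\epsilon\to(e^{2\rho}-1)/2=\rho+O(\rho^2)$. Its leading term is therefore exact in every framework, when the loss is measured over all contrasts.

Finally, one might hope that every $\epsilon$-DP algorithm is already $O(\chi\epsilon)$-Pufferfish private without sampling. This is false.

**Theorem 5.3.** There is an absolute constant $\chi_0$ with the following property. For every $R$ there are a prior in $\Theta_{\chi_0}$ on binary records and a 1-Lipschitz query for which, for all small enough $\epsilon$, adding $\mathrm{Lap}(1/\epsilon)$ noise is not $(R\epsilon,0)$-Pufferfish private.

The query is a Lipschitz function of a single count. So the logarithm in Lemma 4.2 cannot be replaced by a constant either.

## 6 Conclusion

A single sum of pairwise influences is enough to calibrate Pufferfish mechanisms for arbitrary correlated data, at a cost linear in that sum.

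Some questions remain. We do not know whether the logarithms in Theorem 4.1(1) and (2) are needed, or whether $\chi^+$ can be replaced by $\chi$ for larger domains. Our constant in Theorem 4.1 is large, unlike that in Theorem 3.1. Finally, the spread is a worst case over side knowledge, and particular frameworks may admit less noise.

## Appendix A: Details on the Spread

Each prior gives rise to finitely many contrasts. By Definition 2.2, if $(P,Q)$ is a contrast, then so is $(Q,P)$. So are the following pairs whenever they are defined, and they arise from the same prior:

- **(C1)** $(P^\sigma,Q^\sigma)$;
- **(C2)** $(P^{\sigma,X_j=a},P^{\sigma,X_j=a'})$.

**Proof of Proposition 2.3.** *Part 1.* Fix a pinning and an unpinned time $i$. By the Markov property, $X_i$ has no influence beyond the nearest pinned time on either side. Up to those times, the conditioned process is Markov in both directions from $i$.

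Its $\tau$-step kernels from a state $a$ are proportional to $H(a,y)u(y)$ going forward and to $u(y)H(y,a)$ going backward, for weights $u\ge0$ that do not depend on $a$. Every cross-ratio of $H$ is at most 4. Hence any two rows of such a kernel agree within a factor of 4, and the kernel contracts total variation by a factor of $3/4$. The spread is therefore at most $2\sum_{r\ge0}(3/4)^{\lfloor r/\tau\rfloor}=8\tau$.

*Part 2.* By [6, Lemma 8], under any pinning the influence of a vertex on $v$ equals the sum of its influences on the copies of $v$ in its tree of self-avoiding walks. On a tree, influences multiply along paths. Each edge contributes a factor of the form $\frac12|\tanh(h+\beta)-\tanh(h-\beta)|$, which is at most $t$. There are at most $d(d-1)^{r-1}$ vertices at depth $r$, and we sum over $r$.

*Part 3.* Strongly Rayleigh distributions, which include independent bits conditioned on their sum, have the stochastic covering property [15, Proposition 2.2 and Example 5.4]. That is, under any pinning, the laws of the other bits given $X_i=0$ and given $X_i=1$ can be coupled to differ in at most one place. ∎

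## Appendix B: Sampling Mechanism Proofs

**Proof of Theorem 3.1.** Let $\mathcal Z=\{1,\dots,n\}\times\mathcal X$. Let $\mathcal H_t$ be the set of positive functions on $\mathcal Z^t$ that change by a factor of at most $e^\epsilon$ when one argument changes. For $h\in\mathcal H_t$, write $P[h]$ for the expectation of $h(Z_1,\dots,Z_t)$ when $X\sim P$ and the $Z$'s are sampled from $X$. Define
$$R_t=\sup\{P[h]/Q[h]:\ (P,Q)\text{ a contrast},\ h\in\mathcal H_t\}.$$
Then $R_0=1$ and $1\le R_t\le e^{\epsilon t}$. We claim that
$$R_t\le R_{t-1}\Big(1+\frac\chi n\big(e^\epsilon R_{t-1}^2-1\big)\Big).\tag{1}$$

*Proof of (1).* Fix a contrast $(P,Q)$ and $h\in\mathcal H_t$, and write $R=R_{t-1}$. The first sample $z=(j,y)$ has probability $p(z)=P_j(y)/n$ under $P$, and $q(z)=Q_j(y)/n$ under $Q$. Therefore
$$\omega:=d_{TV}(p,q)\le\chi/n.$$
Identify $z$ with the pinning $X_j=y$, and let $h_z=h(z,\cdot)\in\mathcal H_{t-1}$. Put $\alpha(z)=P^z[h_z]$ when $p(z)>0$, and $\beta(z)=Q^z[h_z]$ when $q(z)>0$. Then
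$$P[h]=\sum_zp(z)\alpha(z),\qquad Q[h]=\sum_zq(z)\beta(z).$$

If $p(z)$ and $q(z)$ are both positive, then (C1) gives $\alpha(z)\le R\beta(z)$.

Next, for $g\in\mathcal H_{t-1}$ and any $j$, the number $P[g]$ is an average over $y$ of the numbers $P^{(j,y)}[g]$. By (C2), these agree within a factor of $R$. So $P^z[g]$ is within a factor of $R$ of $P[g]$, and likewise for $Q$. Hence, whenever $p(z)>0$ and $q(z')>0$,
$$\alpha(z)\le R\,P[h_z]\le R^2Q[h_z]\le e^\epsilon R^2Q[h_{z'}]\le e^\epsilon R^3\beta(z').$$

Let $\beta_*$ be the smallest value of $\beta$. Write $p=\min(p,q)+(p-q)_+$, and note that $(p-q)_+$ and $(q-p)_+$ both have mass $\omega$. Then
$$P[h]\le R\sum_z\min(p(z),q(z))\beta(z)+\omega e^\epsilon R^3\beta_*\le R\big(Q[h]-\omega\beta_*\big)+\omega e^\epsilon R^3\beta_* .$$
Since $\beta_*\le Q[h]$, this proves (1).

*Solving the recursion.* Put $w_t=e^\epsilon R_t^2$. By (1) and the inequality $(1+u)^{-2}\ge1-2u$,
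$$1-\frac1{w_t}\le1-\frac{1-2(\chi/n)(w_{t-1}-1)}{w_{t-1}}=\Big(1+\frac{2\chi}n\Big)\Big(1-\frac1{w_{t-1}}\Big).$$
So $1-1/w_m\le e^{2\rho}(1-e^{-\epsilon})$. This rearranges to $R_m^{-2}\ge1-\kappa$, that is, $R_m\le e^{\epsilon'}$.

*Privacy.* Fix an output event $E$. Let $g(z_1,\dots,z_m)=\Pr(A(z_1,\dots,z_m)\in E)$ and $\gamma=\delta/(e^\epsilon-1)$. Since $\delta+\gamma=e^\epsilon\gamma$, DP implies that $g+\gamma$ lies in $\mathcal H_m$ or is identically zero. In either case,
$$P[g]\le e^{\epsilon'}Q[g]+(e^{\epsilon'}-1)\gamma ,$$
which is the stated guarantee.

Finally, $\kappa\le1-e^{-2\epsilon}$ is equivalent to $e^{2\rho}-1\le e^{-\epsilon}+e^{-2\epsilon}$. For $\rho\le1/5$ and $\epsilon\le1$, the left side is below $1/2$ and the right side is above $1/2$. In that case $\epsilon'\le\epsilon$ and $\delta'\le\delta$. ∎

**Proof of Theorem 3.2.** For the upper bound, use a nearly optimal DP algorithm in Algorithm 1, with $m=n/(5\chi)$. The sampled values are independent draws from $\pi_x$. Theorem 3.1 gives privacy, and the triangle inequality gives the error.

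For the lower bound, take a database of $n/\chi$ records, repeat each record $\chi$ times, and run the Pufferfish mechanism. This preserves the empirical distribution, and it is $(\epsilon,\delta)$-DP by Lemma 5.1. ∎

## Appendix C: Linear Query Proofs

### C.1 Proof of Lemma 4.2

Put $\eta=\chi\lambda$, $\Lambda=\log\frac{B+2}\eta$ and $\Lambda_0=\log\frac{B+2}\epsilon\ge\log2$. By increasing $\lambda$, we may assume that $\eta=c\epsilon/\Lambda_0$. Then $\Lambda=\Lambda_0+\log\Lambda_0+\log(1/c)$, so $\eta\Lambda\le2c(1+\log(1/c))\epsilon$. Choose $c$ small enough that
$$\eta\le1\qquad\text{and}\qquad2600\,\eta\Lambda\le\epsilon/4.\tag{2}$$

Fix a prior. Let $L(f)$ be the maximum of $|\log(\mathbb E_Pe^f/\mathbb E_Qe^f)|$ over its finitely many contrasts. We will prove that
$$L(f)\le\tfrac12\quad\Longrightarrow\quad L(f)\le2600\,\eta\Lambda.\tag{3}$$

This is enough. For $u\in[0,1]$, the function $uf$ satisfies the hypotheses of the lemma, and $L(uf)$ is continuous in $u$ and vanishes at $u=0$. By (2) and (3), it never lies in $(\epsilon/4,1/2]$. Hence $L(f)\le\epsilon/4$.

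So assume $L(f)\le1/2$, and fix a contrast $(P,Q)$ of this prior. Let $T$ be a fair bit, and draw $X$ from $P$ if $T=1$ and from $Q$ if $T=0$. Let $\mu$ be the law of $(T,X)$, and define
$$\nu(t,x)\propto\mu(t,x)e^{f(x)}.$$
These two laws have the same support. The odds of $T=1$ under $\nu$ are $\mathbb E_Pe^f/\mathbb E_Qe^f$, so our task is to show that $\nu(T=1)$ is close to $\mu(T=1)=1/2$.

**Step 1: Marginals are comparable.** For every $\sigma$, $j$ and $y$,
$$\nu^\sigma(X_j=y)\le3\,\mu^\sigma(X_j=y).\tag{4}$$
Indeed, the ratio of these probabilities is $\mathbb E_\mu[e^f\mid\sigma,X_j=y]\,/\,\mathbb E_\mu[e^f\mid\sigma]$. Let $m_t=\mathbb E_\mu[e^f\mid\sigma,T=t]$ for each $t$ that is possible given $\sigma$. By (C2), the numerator is at most $e^{1/2}\max_tm_t$. By (C1), the denominator is at least $e^{-1/2}\max_tm_t$.

**Step 2: A potential.** Fix $\sigma$, and draw $X$ from $\mu^\sigma$ and $X'$ from $\nu^\sigma$ independently. For a random vector $W$, write $\operatorname{Var}W=\mathbb E\|W-\mathbb EW\|^2$. Define
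$$K=\mathrm{KL}(\nu^\sigma\|\mu^\sigma),\qquad V=\operatorname{Var}S(X),\qquad V'=\operatorname{Var}S(X'),$$
$$D^2=\mathbb E\|S(X)-S(X')\|^2,\qquad N=\sqrt{1+D^2},\qquad\phi=D^2/N .$$
Note that $D^2=V+V'+\|\mathbb ES(X)-\mathbb ES(X')\|^2$. The potential is
$$Y=Y(\sigma)=2K+\log(1+V)+\log(1+V').$$
We claim that
$$Y\Big(1+\frac Y{B+1}\Big)\le25\,\phi.\tag{5}$$

Clearly $K\le\max f-\min f\le B$. Let $u=f(X')-f(X)$. Then $\mathbb Eu$ is the sum of the two KL divergences between $\mu^\sigma$ and $\nu^\sigma$, so $K\le\mathbb Eu$. Swapping the values of $X$ and $X'$ negates $u$ and multiplies their probability by $e^{-u}$. Pairing each outcome with its swap gives
$$\mathbb Eu=\mathbb E[u\tanh(u/2)]\le\min\{D,\ D^2/2\}\le\tfrac{\sqrt5}2\,\phi .$$
The last inequality follows by treating $D\le2$ and $D\ge2$ separately. Thus $2K\le\sqrt5\,\phi$.

Next let $\ell=\log(1+V)+\log(1+V')$ and $r=\log N$. Then $\ell\le4r$, while
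$$\phi=2\sinh r\ge2r+r^3/3\ge\max\{2r,\ 1.6\,r^2\}.$$
Hence $\ell\le2\phi$ and $\ell^2\le10\phi$. It follows that $Y\le5\phi$ and that
$$Y^2\le2(2K)^2+2\ell^2\le4\sqrt5\,B\phi+20\phi\le20(B+1)\phi.$$
These two bounds give (5).

**Step 3: Revealing a record lowers the potential.** Let $j$ be a record whose variance $v_j=\operatorname{Var}X_j$ under $\mu^\sigma$ is positive. Write $\sigma y$ for $\sigma$ extended by $X_j=y$. Let $\mu_j,\nu_j$ be the laws of record $j$ under $\mu^\sigma,\nu^\sigma$. Define
$$d_j=|\nu_j(1)-\mu_j(1)|,\qquad A_j=\|\operatorname{Cov}(S(X),X_j)\|,\qquad A_j'=\|\operatorname{Cov}(S(X'),X'_j)\|,$$
$$\mathrm{gain}_j=Y(\sigma)-\mathbb E_{y\sim\nu_j}Y(\sigma y).$$
We claim that
$$\mathrm{gain}_j\ge\frac1{6v_j}\Big(d_j^2+\frac{A_j^2+A_j'^2}{N^2}\Big).\tag{6}$$

Let $k_j=\mathrm{KL}(\nu_j\|\mu_j)$ and $v_j'=\operatorname{Var}X_j'$. We treat the three terms of $Y$ in turn.

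- By the chain rule, $\mathbb E_{\nu_j}K(\sigma y)=K-k_j$.
- Since $X_j$ is binary, the law of total variance gives $\mathbb E_{\mu_j}V(\sigma y)=V-A_j^2/v_j$. For positive $W$, Jensen's inequality gives $\mathbb E_{\nu_j}\log W\le\log\mathbb E_{\mu_j}W+k_j$. Therefore
$$\mathbb E_{\nu_j}\log(1+V(\sigma y))\le\log(1+V)-\frac{A_j^2}{v_jN^2}+k_j .$$
- In the same way, but with no change of measure,
$$\mathbb E_{\nu_j}\log(1+V'(\sigma y))\le\log(1+V')-\frac{A_j'^2}{v_j'N^2}.$$

Adding these,
$$\mathrm{gain}_j\ge k_j+\frac{A_j^2}{v_jN^2}+\frac{A_j'^2}{v_j'N^2}.$$
By (4), both ratios $\nu_j(y)/\mu_j(y)$ are at most 3. One of them is at most 1, so $v_j'\le3v_j$. Also $z\log z-z+1\ge(z-1)^2/6$ on $[0,3]$, which gives $k_j\ge d_j^2/(6v_j)$. This proves (6).

**Step 4: Choosing the record.** Revealing record $j$ according to $\nu_j$ shifts the expected $\mu$-posterior of $T$ by
$$\mathrm{drift}_j=\Big|\sum_y(\nu_j(y)-\mu_j(y))\,\mu^{\sigma y}(T=1)\Big|=\frac{d_j\,|\operatorname{Cov}_{\mu^\sigma}(T,X_j)|}{v_j}.$$
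We claim that if $D>0$, then some $j$ with $v_j>0$ satisfies
$$\mathrm{drift}_j\le\frac{3\eta}\phi\,\mathrm{gain}_j.\tag{7}$$

Let $G_j=\|\mathbb E[(S(X)-S(X'))(X_j-X_j')]\|$. Expanding one factor of $S(X)-S(X')$ in the definition of $D^2$ gives
$$D^2\le\lambda\sum_jG_j.$$
On the other hand,
$$\sum_j|\operatorname{Cov}_{\mu^\sigma}(T,X_j)|\le\chi/4.$$
Indeed, if $\sigma$ determines $T$, every term is zero. Otherwise the $j$th term equals $\operatorname{Var}_{\mu^\sigma}(T)\,d_{TV}(P_j^\sigma,Q_j^\sigma)$, and (C1) applies.

Comparing the two sums, some $j$ satisfies
$$G_j>0\qquad\text{and}\qquad|\operatorname{Cov}_{\mu^\sigma}(T,X_j)|\le\frac{\eta\,G_j}{4D^2}.$$
Since $\mu^\sigma$ and $\nu^\sigma$ have the same support, $G_j>0$ forces $v_j>0$. Independence of $X$ and $X'$ gives $G_j\le A_j+A_j'+Dd_j$. By the AM–GM inequality and (6),
$$d_jG_j\le N\Big(2d_j^2+\frac{A_j^2+A_j'^2}{2N^2}\Big)\le12Nv_j\,\mathrm{gain}_j .$$
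Substituting into the formula for the drift proves (7).

**Step 5: Induction.** Define the increasing concave function
$$U(y)=\eta+150\,\eta\int_0^y\frac{dz}{(z+\eta^2)(1+z/(B+1))}.$$
We show, by induction on the number of unpinned records, that
$$|\nu^\sigma(T=1)-\mu^\sigma(T=1)|\le U(Y(\sigma)).\tag{8}$$

If $Y\le\eta^2$, Pinsker's inequality bounds the left side by $\sqrt{K/2}\le\eta$. This includes the case where all records are pinned, since then $Y=0$.

If $Y>\eta^2$, then (5) gives $D>0$ and $U'(Y)\ge3\eta/\phi$. Choose $j$ as in Step 4 and condition on $X_j$. By the induction hypothesis, concavity and (7), the left side of (8) is at most
$$\mathbb E_{\nu_j}U(Y(\sigma y))+\mathrm{drift}_j\le U(Y)-U'(Y)\,\mathrm{gain}_j+\mathrm{drift}_j\le U(Y).$$
This proves (8).

Splitting the integral at $B+1$, and using $\eta\le1$ and $\Lambda\ge\log2$, we get
$$\sup U\le\eta+150\,\eta\Big(\log\Big(1+\frac{B+1}{\eta^2}\Big)+1\Big)\le\eta\,(151+300\Lambda)\le520\,\eta\Lambda .$$
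Now take $\sigma$ empty, and let $l=|\log(\mathbb E_Pe^f/\mathbb E_Qe^f)|\le1/2$. The left side of (8) equals $\frac12\tanh(l/2)$, which is at least $l/5$. Hence $l\le2600\,\eta\Lambda$. This proves (3) and the lemma. ∎

### C.2 Proof of Theorem 4.1

*Part 1.* Fix the analyst's coins and a transcript $(w_1,\dots,w_k)$. These determine the queries. As a function of $x$, the density of the transcript is proportional to $e^{f(x)}$, where
$$f(x)=-\frac1b\sum_t|w_t-F_t(x)|.$$
By Cauchy–Schwarz, $f$ satisfies the hypothesis of Lemma 4.2 with $S=(\sqrt k/b)(F_1,\dots,F_k)$ and $\lambda=k/b$. Since $b\ge k$, we may take $B=n$. The assumed bound on $b$ gives the condition on $\chi\lambda$ when $C$ is large. So the densities of the transcript under $P$ and $Q$ agree within a factor of $e^{\epsilon/4}$.

*Parts 2 and 3.* Fix an output event $E$. Let $g(x)=\Pr(M(x)\in E)$ and $f=\log(g+\delta)$. The range of $f$ has length at most $B=\log(1+1/\delta)$. We have $B\le2\log(1/\delta)$ and $\log\frac{B+2}\epsilon\le2\Gamma$. If Lemma 4.2 applies to $f$, then
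$$\mathbb E_Pg\le e^{\epsilon/4}\,\mathbb E_Qg+(e^{\epsilon/4}-1)\delta\le e^\epsilon\,\mathbb E_Qg+\delta .$$
It remains to find $S$ in each case.

For part 2, we may assume that neither $E$ nor its complement is Lebesgue null. Let $\Phi$ be the standard normal distribution function. The Neyman–Pearson lemma gives
$$|\Phi^{-1}(g(x))-\Phi^{-1}(g(x'))|\le\|F(x)-F(x')\|/b.$$
Let $t_0=\sqrt{2\log(1/\delta)}$. The map $t\mapsto\log(\Phi(t)+\delta)$ is $(1+t_0)$-Lipschitz. For $t\ge-t_0$, this follows from the Mills ratio bound $\Phi'(t)/\Phi(t)\le1+\max\{0,-t\}$. For $t<-t_0$, it follows from $\Phi'(t)\le\delta$. So we take $S=(1+t_0)F/b$ and $\lambda=(1+t_0)\Delta/b$.

For part 3, we have $\delta_0\le(e^{\epsilon_0}-1)\delta$, so changing one record changes $f$ by at most $\epsilon_0$. The Hamming distance on the cube equals $\|x-x'\|^2$. Hence
$$|f(x)-f(x')|\le\min\{B,\ \epsilon_0\|x-x'\|^2\}\le\sqrt{\epsilon_0B}\,\|x-x'\|.$$
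So we take $S(x)=\sqrt{\epsilon_0B}\,x$ and $\lambda=\sqrt{\epsilon_0B}$.

In both cases, the hypothesis of the theorem gives the condition on $\chi\lambda$ when $C$ is large. ∎

## Appendix D: Lower Bound Proofs

**Proof of Lemma 5.1.** Let $x\ne x'$ differ in at most $\chi$ records. The uniform prior on $\{x,x'\}$ lies in $\Theta_\chi$. Choose $i$ with $x_i\ne x'_i$, and apply Definition 2.1 to the secrets $X_i=x_i$ and $X_i=x_i'$. ∎

For the remaining proofs, let $F$ be any real query. Given $x$, the event $F(x)+\mathrm{Lap}(1/\epsilon)\ge\max F$ has probability $\frac12e^{\epsilon(F(x)-\max F)}$. So as $\epsilon\to0$, the loss of this mechanism on $(P,Q)$ is at least
$$\log\frac{\mathbb E_Pe^{\epsilon F}}{\mathbb E_Qe^{\epsilon F}}=\epsilon\,\big(\mathbb E_PF-\mathbb E_QF+o(1)\big).\tag{9}$$

**Proof of Proposition 5.2.** Take $A_j=\{y:P_j(y)>Q_j(y)\}$. Then $\mathbb E_PF-\mathbb E_QF=\chi'$, and (9) applies. For the sampled count, the same calculation holds, and the difference of the means is $\chi'm/n$. ∎

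**Proof of Theorem 5.3.** Fix an integer $L$. Let $M=4^{L+2}$, and let $\xi_l=2\pi4^l/M$ for $0\le l<L$. Define the $M$-periodic functions
$$\psi(w)=\sum_l\cos(\xi_lw),\qquad\varphi(w)=\psi(w+1)-\psi(w).$$
Then $|\varphi|\le\sum_l\xi_l<1/2$. Use the records $x_0,x_1,\dots,x_n\in\{0,1\}$, let $W=x_1+\dots+x_n$, and take the prior
$$\theta(x)=2^{-n-1}\big(1+(2x_0-1)\varphi(W)\big).$$

*The spread is bounded.* Suppose a pinning $\sigma$ leaves $r$ of $x_1,\dots,x_n$ free, and let $x_j$ be one of them. Under the uniform distribution given $\sigma$,
$$\big|\mathbb E[(2x_j-1)e^{\mathrm i\xi W}]\big|=\tfrac12|e^{\mathrm i\xi}-1|\,|\cos(\xi/2)|^{r-1}.$$
We have $\varphi(w)=\operatorname{Re}\sum_l(e^{\mathrm i\xi_l}-1)e^{\mathrm i\xi_lw}$, and the density of $\theta$ with respect to the uniform distribution is at least $1/2$. Therefore
$$\sum_{j\ge1\text{ free}}\big|2\theta^\sigma(x_j=1)-1\big|\le\sum_lr\,\xi_l^2\,e^{-(r-1)\xi_l^2/8}.$$
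The right side is at most an absolute constant, because the $\xi_l^2$ lie in $(0,1)$ and form a geometric sequence of ratio 16.

Apply this bound to both sides of a contrast. The record $x_0$ and the secret record contribute at most 2 more. So the spread is at most an absolute constant $\chi_0$.

*The loss is large.* Write $\langle\cdot\rangle$ for the average over one period. Then $\langle\psi\rangle=0$ and $\langle\psi^2\rangle=L/2$. A signed sum of four of the numbers $4^l$ vanishes modulo $M$ only when its terms cancel in pairs, so $\langle\psi^4\rangle\le3L^2/4$. Hölder's inequality now gives
$$\langle|\psi|\rangle\ge\langle\psi^2\rangle^{3/2}\big/\langle\psi^4\rangle^{1/2}\ge\sqrt{L/6}.$$

Define $g$ by $g(0)=0$ and
$$g(w-1)-g(w)=\tfrac12\big(\operatorname{sgn}\psi(w)-\langle\operatorname{sgn}\psi\rangle\big).$$
This function is $M$-periodic and 1-Lipschitz. As $n\to\infty$, the law of $W$ modulo $M$ under the uniform distribution tends to uniform. Summation by parts then gives
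$$\mathbb E_\theta[g(W)\mid x_0=1]-\mathbb E_\theta[g(W)\mid x_0=0]\ \longrightarrow\ 2\langle\varphi g\rangle=\langle|\psi|\rangle\ge\sqrt{L/6}.$$
Choose $L>6R^2$, then choose $n$ large, and apply (9) to $F=g(W)$. ∎
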